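\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}

\title{Random Forests and Random-Cluster Models with $q\leq2$ on Regular Graphs of Large Degree: Borel Approximation and the Giant Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
We study the random-cluster model with cluster weight $0\leq q\leq2$ on a finite $d$-regular graph, where $q=0$ gives the arboreal gas (a weighted random forest) and each bridge has weight $\lambda/d$ for a fixed $\lambda>0$. On every such graph the component sizes follow a Borel distribution, mixed with an atom for the large components, up to a total variation error $O(d^{-c})$. The parameters are those of the complete graph; for forests, the Borel distribution is critical for every $\lambda\geq1$. Under a spectral condition, satisfied by the hypercube and by expanders of growing degree, we deduce that a unique giant component appears at $\lambda=1$, and we find its size. No correlation inequality is used.
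\vspace{12pt}

\section{Introduction}

A Galton--Watson process with Poisson offspring distribution of mean $0<t\leq1$ dies out almost surely. Its total progeny $Z$ has the Borel distribution, $Z\sim\mbox{Borel}(t)$, given by $\PP(Z=k)=e^{-tk}(tk)^{k-1}/k!$ for $k\geq1$. Splitting at the first generation gives
\begin{equation}\label{eq:borel}
Z\stackrel{d}{=}1+\sum_{i=1}^{\xi}Z_i\,,
\end{equation}
where $\xi\sim\mbox{Po}(t)$ and the copies $Z_1,Z_2,\ldots$ of $Z$ are all independent. Daly and Shneer \cite{ds} used (\ref{eq:borel}), and a size-biased form of it, to bound the error in Borel approximation for $t<1$. Their application was to busy periods of queues, and one of their motivations was the size of a component in a random graph. In both examples the branching structure comes from independence. Here we consider random graphs whose edges are dependent, and in which the dependence itself selects the value of $t$.

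Let $G=(V,E)$ be a simple $d$-regular graph with $n$ vertices. Fix $\lambda>0$ and $0\leq q\leq2$, put $\beta=\lambda/d$, and choose $\omega\subseteq E$ with probability
\begin{equation}\label{eq:model}
\PP(\omega)\propto\beta^{|\omega|}q^{|\omega|-n+k(\omega)}\,,
\end{equation}
where $k(\omega)$ is the number of components of $(V,\omega)$ and $0^0=1$. For $q>0$ this is the random-cluster model with $p/(1-p)=q\beta$, and $q=1$ is bond percolation. For $q=0$ it is the arboreal gas, that is, percolation conditioned to contain no cycle. Define
\begin{equation}\label{eq:f}
F(y)=\frac{e^{q\lambda y}-1}{q}\,,\qquad f(y)=\frac{F(y)}{1+F(y)}\,,
\end{equation}
with $F(y)=\lambda y$ if $q=0$. Let $\theta$ be the largest solution of $f(\theta)=\theta$ in $[0,1]$, and let $t=\lambda(1-\theta)$. Then $t\leq1$, and $\theta>0$ exactly when $\lambda>1$. For forests with $\lambda\geq1$ we have $\theta=1-1/\lambda$ and $t=1$.

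On the complete graph the model has a giant component of size about $\theta n$. This is due to Bollob\'as, Grimmett and Janson \cite{bgj} for $q>0$. For forests, the transition was found by \L uczak and Pittel \cite{lp}, who fixed the number of edges; see also \cite{my}. They showed that the part of a supercritical forest outside the giant tree behaves like a critical forest. Our aim is to show that the complete graph is typical of regular graphs of large degree.

Our first main result, Theorem \ref{thm:borel}, makes no further assumption on $G$. If components with at least $\lfloor\sqrt d\rfloor$ vertices are counted as infinite, then the size of the component of a random vertex is within total variation distance $Cd^{-c}$ of
\begin{equation}\label{eq:target}
\pi=(1-\theta)\,\mbox{Borel}(t)+\theta\,\delta_\infty\,,
\end{equation}
where $c>0$ is absolute and $C$ depends only on $\lambda$ and $q$. In particular, for forests the critical law $\mbox{Borel}(1)$, with its $k^{-3/2}$ decay, appears throughout the range $\lambda\geq1$. Our second main result, Theorem \ref{thm:giant}, gives spectral conditions under which the mass $\theta$ lies in a single component. For example, the largest tree of the arboreal gas on the hypercube $\{0,1\}^d$ has
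\[
\left(\max\{0,1-1/\lambda\}+o(1)\right)2^d
\]
vertices, and the second largest has $o(2^d)$, in probability as $d\to\infty$.

For $q=1$ results of this kind are classical: see Ajtai, Koml\'os and Szemer\'edi \cite{aks} for the hypercube, and \cite{fkm} for pseudo-random graphs. For Ising and Potts models, Basak and Mukherjee \cite{bm} showed that the mean-field free energy is correct on regular graphs of large degree. Much less is known for $q<1$, where the FKG inequality fails. The arboreal gas has been solved on wired regular trees \cite{easo,rx}, and is known to percolate on lattices of dimension at least three when $\beta$ is large \cite{bch}. Its free energy on graphs of fixed degree and large girth was found in \cite{bc}; see \cite{rc} for general $q$. For the uniform spanning tree, which is the limit $\beta\to\infty$, Nachmias and Peres \cite{np} proved that the local limit is the same on all connected regular graphs of large degree. We know of no earlier result locating the transition for any $q<1$ on the hypercube, or on general regular graphs of large degree.

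We begin, in Section \ref{sec:large}, by showing that nearby vertices seldom lie in different large components. This rests on the counting of trifurcations introduced by Burton and Keane \cite{bk}, which excludes three large components. A second-moment step then excludes two. In Section \ref{sec:borel} we deduce an approximate form of (\ref{eq:borel}) and prove the Borel approximation. Section \ref{sec:giant} treats the giant component.

\section{Bounds for large components}\label{sec:large}

The aim of this section is Theorem \ref{thm:two} below. Throughout the paper $\lambda$ and $q$ are fixed, and $C\geq1$ is a constant which depends only on them and may change from line to line.

We call the edges of $\omega$ open. Write $\CC_v$ for the vertex set of the component of $v$, and $\deg(v)$ for the number of open edges at $v$. For $U\subseteq V$, let $\omega-U$ be obtained by closing all edges that meet $U$. By (\ref{eq:model}), opening an edge multiplies the probability of a configuration by $\beta$ if the edge joins two components, and by $q\beta\leq2\beta$ otherwise. In particular,
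\begin{equation}\label{eq:basic}
\EE[\deg(v)]\leq2\lambda\,,\qquad \PP(\deg(v)=0\mid\omega-v)\geq(1+2\beta)^{-d}\geq e^{-2\lambda}\,.
\end{equation}

Let $X_0,X_1,\ldots$ be a simple random walk on $G$, independent of $\omega$ and started at a uniform vertex $o=X_0$. Let $P$ be its transition matrix, and set
\[
\rho_r=\PP(X_{2r}=X_0)=n^{-1}\mbox{tr}(P^{2r})\,.
\]
Then $\rho_1=1/d$ and $\rho_r$ is non-increasing. Suppose that $S$ and $A(x)$, $x\in V$, are sets of vertices determined by $\omega$, with $|A(x)|\leq K$. Since $P$ is symmetric, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\PP(o\in S)^2\leq\PP(X_0\in S,\,X_{2r}\in S)\,,\qquad \PP(X_{2r}\in A(X_0))\leq\sqrt{K\rho_{2r}}\leq\sqrt{K\rho_r}\,.
\end{equation}

A \emph{branch} of $v$ is a component of $\omega-v$ contained in $\CC_v\setminus\{v\}$. A branch determines $v$, which is the only vertex outside it joined to it by an open edge. For real $\ell\geq1$, let $b_j(\ell)$ be the probability that $o$ has at least $j$ branches of size at least $\ell$.

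We will twice use the following observation. Fix a root $x$, and consider only those branches of vertices of $\CC_x$ which do not contain $x$. If $B$ is such a branch of $v$, and $v'\in B$, then all such branches of $v'$ are proper subsets of $B$, because $v$ is connected to $x$ outside $B$. If instead $v'\notin B$, then $B$ is connected in $\omega-v'$. Hence any two such branches are nested or disjoint.

\begin{lemma}\label{lem:three}
For $\ell\geq1$, $b_3(\ell)\leq1/\ell$.
\end{lemma}
\begin{proof}
Choose a root in each component. Suppose that $N$ vertices have three branches of size at least $\ell$, and for each select two such branches avoiding the root. If a selected branch $B$ properly contains a selected branch of $v'$, then $v'\in B$, so $B$ contains both selected branches of $v'$. Thus, under inclusion, every non-minimal selected branch has at least two children. At least $N$ of the $2N$ selected branches are therefore minimal. These are disjoint, so $N\ell\leq n$.
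\end{proof}

We say that a pair $(x,y)$ \emph{separates $j$ sets of size $K$} if $\CC_x\cup\CC_y$ contains $j$ disjoint sets, each with at least $K$ vertices, no two of which are joined by a path in $\omega-\{x,y\}$.

\begin{lemma}\label{lem:surgery}
For $j\in\{2,3\}$, $s\geq1$ and $K\geq1$,
\[
\PP\big((X_0,X_s)\mbox{ separates $j$ sets of size $K$}\big)\leq C^s\left(K^{-1/2}+b_j(\sqrt K)\right).
\]
\end{lemma}
\begin{proof}
Let $\Gamma$ be the loop-erasure of $X_0,\ldots,X_s$, and let $D$ be the number of open edges meeting $\Gamma$. By (\ref{eq:basic}) and Markov's inequality,
\[
\PP(s+1+D\sqrt K\geq K)\leq(s+1)(1+2\lambda\sqrt K)/K\leq C^sK^{-1/2}\,.
\]
Suppose that $s+1+D\sqrt K<K$ and that $(X_0,X_s)$ separates $A_1,\ldots,A_j$. Each $A_i$ has more than $D\sqrt K$ vertices off $\Gamma$. These lie in components of $\omega-\Gamma$ which are joined to $\Gamma$ by an open edge, and there are at most $D$ such components. So $A_i$ meets one of size at least $\sqrt K$. No component meets two of the $A_i$.

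It is therefore enough to bound
\begin{equation}\label{eq:sum}
\sum\PP(\Gamma=\tau)\,\PP(\omega-\tau=\eta,\ e_1,\ldots,e_j\in\omega)\,.
\end{equation}
Here the sum is over self-avoiding paths $\tau$ with $m\leq s$ edges, configurations $\eta$ with no open edge meeting $\tau$, and sets $\{e_1,\ldots,e_j\}$ of edges joining $\tau$ to $j$ distinct components of $\eta$, each disjoint from $\tau$ and of size at least $\sqrt K$.

If $\Gamma=\tau$, the walk starts at the first vertex of $\tau$ and visits the others in order. A union bound over the times of these visits gives $\PP(\Gamma=\tau)\leq2^sd^{-m}/n$. Let $\omega'=\eta\cup\tau\cup\{e_1,\ldots,e_j\}$. The $m+j$ added edges are bridges of $\omega'$, so $\PP(\omega')=\beta^{m+j}\PP(\eta)$, and
\[
\PP(\omega-\tau=\eta,\ e_1,\ldots,e_j\in\omega)\leq(2\beta)^j(1+2\beta)^{(s+1)d}\,\PP(\eta)\leq C^s\beta^{-m}\PP(\omega')\,.
\]
As $\beta d=\lambda$, each term of (\ref{eq:sum}) is at most $C^s\PP(\omega')/n$.

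Each term is determined by the pair $(\omega',\tau)$. In $\omega'$ the path $\tau$ is open and all its vertices have degree at most $5$. If we list $e_1,\ldots,e_j$ in order along $\tau$, the vertex $v$ at which $e_2$ meets $\tau$ has $j$ branches of size at least $\sqrt K$. Given $\omega'$ and $v$, there are at most $(s+1)^25^s$ such paths through $v$. Summing over $\omega'$ and $v$ bounds (\ref{eq:sum}) by $C^sb_j(\sqrt K)$.
\end{proof}

There is no deterministic analogue of Lemma \ref{lem:three} for two branches, as a long path shows. However, two vertices which each have two large branches will usually separate three large sets.

\begin{lemma}\label{lem:two}
If $r\geq1$, $K\geq1$ and $K^2\rho_r\leq1$, then $b_2(K)\leq C^rK^{-1/4}$.
\end{lemma}
\begin{proof}
Let $S$ be the set of vertices with two branches of size at least $K$. Fix $x\in S$ and two such branches $B_1,B_2$ of $x$. For each $y\in S\setminus\{x\}$ choose a branch $B(y)$ of $y$, of size at least $K$, which does not contain $x$.

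If $y\notin B_1\cup B_2$, then $(x,y)$ separates $B_1$, $B_2$ and $B(y)$. If $y\in B_1$, then $B(y)\subset B_1$, and $(x,y)$ separates $B_2$, $B(y)$ and $B_1\setminus B(y)$. All three have size at least $K$ unless $|B_1\setminus B(y)|<K$. For two vertices $y$ with this last property the sets $B(y)$ cannot be disjoint, so they are strictly nested. Hence there are fewer than $K$ such $y$. The same holds in $B_2$.

Thus $(x,y)$ separates three sets of size $K$ for all $y\in S$ outside a set $A(x)$ with $|A(x)|\leq3K$. By (\ref{eq:cs}) and Lemmas \ref{lem:three} and \ref{lem:surgery},
\[
b_2(K)^2\leq\PP(X_0\in S,\,X_{2r}\in S)\leq C^rK^{-1/2}+\sqrt{3K\rho_r}\,.
\]
Since $K\rho_r\leq1/K$, the result follows.
\end{proof}

Let $a(K,s)$ be the probability that $X_0$ and $X_s$ lie in distinct components, both of size at least $K$.

\begin{theorem}\label{thm:two}
Let $r,s\geq1$ be integers and let $1\leq k\leq K$. Then
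\begin{align}
a(K,s)&\leq C^{r+s}K^{-1/8}&&\mbox{if }K\rho_r\leq1\,,\label{eq:twoarm}\\
\PP(k\leq|\CC_o|<K)&\leq C^rk^{-1/16}&&\mbox{if }kK\rho_r\leq1\,.\label{eq:medium}
\end{align}
\end{theorem}
\begin{proof}
For (\ref{eq:twoarm}), use Lemma \ref{lem:surgery} with $j=2$, and then Lemma \ref{lem:two} with $\sqrt K$ in place of $K$. For (\ref{eq:medium}), apply (\ref{eq:cs}) with $S=\{v:k\leq|\CC_v|<K\}$, and distinguish whether or not $X_{2r}\in\CC_{X_0}$. This gives $\PP(o\in S)^2\leq a(k,2r)+\sqrt{K\rho_r}\leq C^rk^{-1/8}$.
\end{proof}

\section{Borel approximation for component sizes}\label{sec:borel}

We now prove the approximation by (\ref{eq:target}), which is stated as Theorem \ref{thm:borel} at the end of this section. We may assume that $d\geq4$. We fix $K=\lfloor\sqrt d\rfloor$, so that Theorem \ref{thm:two} applies with $r=1$. Call a component \emph{large} if it has at least $K$ vertices, and \emph{small} otherwise. Let $\sigma(v)=\min\{|\CC_v|,K\}$, and let
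\[
\mu_v=\frac1d\sum_{u\sim v}\delta_{\sigma(u)}
\]
be the empirical law of $\sigma$ over the neighbours of $v$ in $G$. We write $\mu\phi=\sum_k\mu(k)\phi(k)$. Closing the edges at $u$ changes $\sigma$ only at $u$ and in branches of $u$ of size less than $K$. Hence, for all $u$ and $v$,
\begin{equation}\label{eq:lip}
\lVert\mu_v(\omega)-\mu_v(\omega-u)\rVert_1\leq2K(1+\deg(u))/d\,.
\end{equation}
The right-hand side has expectation at most $C/K$.

Our substitute for (\ref{eq:borel}) is the following map. For a probability measure $\mu$ on $\{1,\ldots,K\}$, let $N_j\sim\mbox{Po}(\lambda\mu(j))$ be independent, and set
\[
\Psi(\mu)=f(\mu(K))\,\delta_K+\big(1-f(\mu(K))\big)\,\mathcal{L}\Big(\min\Big\{K,\,1+\sum_{j<K}jN_j\Big\}\Big)\,.
\]
Coupling the Poisson variables shows that $\lVert\Psi(\mu)-\Psi(\mu')\rVert_1\leq C\lVert\mu-\mu'\rVert_1$.

\begin{lemma}\label{lem:cavity}
We have
\[
\frac1n\sum_{v\in V}\EE\big\lVert\mathcal{L}(\sigma(v)\mid\omega-v)-\Psi(\mu_v(\omega-v))\big\rVert_1\leq CK^{-1/8}\,.
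\]
\end{lemma}
\begin{proof}
Condition on $\omega-v$. For each of its components $T\not=\{v\}$, let $n_T$ be the number of neighbours of $v$ in $T$. Opening $i\geq1$ edges from $v$ to $T$ multiplies the weight by $\beta^iq^{i-1}$. So $v$ is joined to the different components independently, with probabilities $w(n_T)/(1+w(n_T))$, where
\[
w(m)=\sum_{i\geq1}\binom mi\beta^iq^{i-1}\,.
\]
Uniformly in $m\leq d$, we have $w(m)=\beta m+O(m^2/d^2)$ and $w(m)=F(m/d)+O(1/d)$.

For each small $T$, replace the indicator that $v$ is joined to $T$ by an independent $\mbox{Po}(\beta n_T)$ variable. The cost in total variation is at most $C\sum n_T^2/d^2\leq CK/d$. Collecting components of equal size gives the variables $N_j$.

The probability that $v$ is joined to no large component is $(1+\sum_{i\geq1}E_i)^{-1}$, where $E_i$ is the $i$th elementary symmetric function of the numbers $w(n_T)$ with $T$ large. If $m$ is the sum of $n_T$ over large $T$, then $w(m)=\sum_{i\geq1}q^{i-1}E_i$. Since $E_1\leq C$ and $E_i\leq E_2E_1^{i-2}/(i-2)!$ for $i\geq2$, this probability differs from $1-f(m/d)=(1+F(m/d))^{-1}$ by at most $C(E_2+1/d)$.

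Finally, $E_2\leq CH_v(\omega-v)$, where $H_v(\omega)$ is the proportion of ordered pairs of neighbours of $v$ which lie in distinct large components of $\omega$. By (\ref{eq:basic}), $\EE[H_v(\omega-v)]\leq e^{2\lambda}\EE[H_v(\omega)]$. The average of $\EE[H_v(\omega)]$ over $v$ is $a(K,2)$, and we conclude by (\ref{eq:twoarm}).
\end{proof}

We next turn this into an equation for the random measures $\mu_v$. The argument is the variance bound which Chatterjee \cite{ch} obtained by Stein's method and applied to mean-field equations for spin systems.

\begin{lemma}\label{lem:mf}
Let $\phi:\{1,\ldots,K\}\to[0,1]$ and $\Delta_v=\mu_v\phi-d^{-1}\sum_{u\sim v}\Psi(\mu_u)\phi$. Then $\EE|\Delta_o|\leq CK^{-1/16}$.
\end{lemma}
\begin{proof}
We have $\Delta_v=d^{-1}\sum_{u\sim v}D_u$, where $D_u=\phi(\sigma(u))-\Psi(\mu_u)\phi$. Both $D_u$ and $\Delta_v$ lie in $[-1,1]$. Adding and subtracting $\Delta_v(\omega-u)$,
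\[
\EE[\Delta_v^2]=\frac1d\sum_{u\sim v}\EE[D_u\Delta_v]\leq\frac1d\sum_{u\sim v}\Big(\EE|\Delta_v(\omega)-\Delta_v(\omega-u)|+\EE\big|\EE[D_u\mid\omega-u]\big|\Big)\,.
\]
The first term is at most $C/K$, by (\ref{eq:lip}) and the Lipschitz property of $\Psi$. After averaging over $v$, the second is at most $CK^{-1/8}$, by the same two facts and Lemma \ref{lem:cavity}.
\end{proof}

We need some properties of $f$. From (\ref{eq:f}), $f'=\lambda(1-f)(1+(q-1)f)$. For $0\leq q\leq2$ the right-hand side is a positive and strictly decreasing function of $f\in[0,1)$. So $f$ is increasing and strictly concave, with $f(0)=0$, $f'(0)=\lambda$ and $f(1)<1$. It follows that $f(y)$ always lies between $y$ and $\theta$.

If $\lambda\leq1$, then $\theta=0$ and $y-f(y)\geq y^3/C$ on $[0,1]$. (When $\lambda=1$, note that $f''(0)=q-2$, and that $f=\tanh$ if $q=2$.) If $\lambda>1$, then $\theta$ is the only positive zero of $y-f(y)$, and it is simple. In this case $F(y)\geq\lambda y$ gives $\theta\geq1-1/\lambda$. Thus $t\leq1$ in both cases.

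Write $\Theta_v=\mu_v(K)$ and $\alpha=1/1024$.

\begin{lemma}\label{lem:theta}
We have $\EE|\Theta_o-\theta|\leq CK^{-\alpha}$.
\end{lemma}
\begin{proof}
By Markov's inequality,
\[
0\leq\Psi(\mu_o)(K)-f(\Theta_o)\leq\frac1K\Big(1+\lambda\sum_{j<K}j\mu_o(j)\Big)\,.
\]
Since $\EE[\mu_o(j)]=\PP(|\CC_o|=j)$ for $j<K$, the right-hand side has expectation at most $CK^{-1/2}+\lambda\PP(\sqrt K\leq|\CC_o|<K)$. This is at most $CK^{-1/32}$ by (\ref{eq:medium}). Lemma \ref{lem:mf}, with $\phi$ the indicator of $K$, now gives
\[
\EE|\Theta_o-\theta|\leq\EE\Big[\frac1d\sum_{u\sim o}|f(\Theta_u)-\theta|\Big]+CK^{-1/32}=\EE|f(\Theta_o)-\theta|+CK^{-1/32}\,,
\]
where the equality uses the regularity of $G$. As $f(y)$ lies between $y$ and $\theta$, this says that
\begin{equation}\label{eq:fixed}
\EE|\Theta_o-f(\Theta_o)|\leq CK^{-1/32}\,.
\end{equation}
If $\lambda\leq1$ we obtain $\EE[\Theta_o^3]\leq CK^{-1/32}$, which suffices.

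Let $\lambda>1$ and $y_0=1-1/\lambda$. On $[y_0/4,1]$ we have $|y-\theta|\leq C|y-f(y)|$, so by (\ref{eq:fixed}) it remains to bound $\PP(\Theta_o\leq y_0/4)$. Put $h=K^{-1/32}$. Take $\phi(k)=1-(1-h)^k$ for $k<K$ and $\phi(K)=1$, and let $Y_v=\mu_v\phi$. The Poisson generating function and the bound $F(y)\geq\lambda y$ give
\[
\Psi(\mu)\phi\geq1-\frac{1-h}{1+\lambda\mu(K)}\exp\Big\{-\lambda\sum_{j<K}\mu(j)\phi(j)\Big\}\geq g(\mu\phi)\,,\quad\mbox{where }g(y)=1-\frac{1-h}{1+\lambda y}\,.
\]
Hence $Y_v\geq d^{-1}\sum_{u\sim v}g(Y_u)-|\Delta_v|$. By Jensen's inequality and Lemma \ref{lem:mf},
\[
\EE\big[(y_0-Y_o)_+-(y_0-g(Y_o))_+\big]\leq CK^{-1/16}\,.
\]
We have $g(y)\geq y_0$ for $y\geq y_0$, and $g(y)\geq y+h/\lambda$ for $y\leq y_0$. So the integrand is non-negative, and is at least $h/C$ when $Y_o\leq y_0/2$. Therefore $\PP(Y_o\leq y_0/2)\leq CK^{-1/32}$. Also $Y_o\geq\Theta_o$ and, by (\ref{eq:medium}),
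\[
\EE[Y_o-\Theta_o]\leq h^{1/2}+\PP(h^{-1/2}\leq|\CC_o|<K)\leq Ch^{1/32}=CK^{-\alpha}\,.
\]
Markov's inequality now gives $\PP(\Theta_o\leq y_0/4)\leq CK^{-\alpha}$.
\end{proof}

The direct argument in Section 3 of \cite{ds} uses the fact that the right-hand side of (\ref{eq:borel}) contracts total variation distance by the factor $t$. We must allow $t=1$. In place of contraction, we use that sizes up to $m$ are built only from sizes less than $m$. Recall that $\pi(k)=(1-\theta)\PP(Z=k)$ for finite $k$, where $Z\sim\mbox{Borel}(t)$.

\begin{lemma}\label{lem:stable}
For any probability measure $\mu$ on $\{1,\ldots,K\}$ and $1\leq m<K$,
\[
\sum_{k\leq m}|\Psi(\mu)(k)-\pi(k)|\leq\sum_{k<m}|\mu(k)-\pi(k)|+C|\mu(K)-\theta|\,.
\]
\end{lemma}
\begin{proof}
Let $J(y)=(1-f(y))e^{-\lambda(1-y)}$, $U(z)=\lambda\sum_{j<m}\mu(j)z^j$ and $U_0(z)=\lambda\sum_{j<m}\pi(j)z^j$. For $k\leq m$, $\Psi(\mu)(k)$ is the coefficient of $z^{k-1}$ in $J(\mu(K))e^{U(z)}$. By (\ref{eq:borel}), $\pi(k)$ is the same coefficient in $J(\theta)e^{U_0(z)}$.

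Let $\lVert\cdot\rVert$ be the sum of the absolute values of the coefficients, which is a submultiplicative norm, and let $\varepsilon=|\mu(K)-\theta|$. Both $\lVert U\rVert$ and $\lVert U_0\rVert$ are at most $t+\lambda\varepsilon$. The sum to be bounded is thus at most
\[
|J(\mu(K))-J(\theta)|e^{\lambda}+J(\theta)e^{t+\lambda\varepsilon}\lVert U-U_0\rVert\leq C\varepsilon+te^{\lambda\varepsilon}\sum_{k<m}|\mu(k)-\pi(k)|\,,
\]
since $\lambda J(\theta)e^t=t$. The result follows because $t\leq1$ and the last sum is at most $2$.
\end{proof}

Now let $\varepsilon_m=\EE\sum_{k\leq m}|\mu_o(k)-\pi(k)|$, with $\varepsilon_0=0$. Apply Lemma \ref{lem:mf} to the indicator of each $k\leq m$, and then Lemmas \ref{lem:stable} and \ref{lem:theta}. For $m<K$ this gives
\[
\varepsilon_m\leq CmK^{-1/16}+\varepsilon_{m-1}+CK^{-\alpha}\,,
\]
so that $\varepsilon_m\leq Cm^2K^{-\alpha}$. Take $m=\lfloor K^{\alpha/3}\rfloor$. The expected mass of $\mu_o$ strictly between $m$ and $K$ is at most $Cm^{-1/16}$, by (\ref{eq:medium}). Stirling's formula gives $\PP(Z>m)\leq Cm^{-1/2}$. The mass at $K$ is controlled by Lemma \ref{lem:theta}. The total error is at most $CK^{-\alpha/48}\leq Cd^{-\alpha/96}$. Since $n^{-1}\sum_v\mu_v=n^{-1}\sum_v\delta_{\sigma(v)}$, we arrive at our first main result.

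\begin{theorem}\label{thm:borel}
Let $\lambda>0$ and $0\leq q\leq2$. Let $G$ be any finite simple $d$-regular graph, and let $\omega$ have law (\ref{eq:model}) with $\beta=\lambda/d$. Set $W_v=|\CC_v|$ if $|\CC_v|<\lfloor\sqrt d\rfloor$, and $W_v=\infty$ otherwise. Then, with $\pi$ as in (\ref{eq:target}),
\[
d_{TV}(\mathcal{L}(W_o),\pi)\leq\EE\,d_{TV}\Big(\frac1n\sum_{v\in V}\delta_{W_v},\pi\Big)\leq Cd^{-c}\,,
\]
where $c=10^{-5}$ and $C$ depends only on $\lambda$ and $q$.
\end{theorem}

\begin{remark}
\emph{We have made no attempt to optimize $c$. Since $C$ depends on $\lambda$, the theorem does not describe the critical window around $\lambda=1$. The restriction $q\leq2$ matters only through the concavity of $f$. For $q>2$ the equation $f(y)=y$ can have three solutions and the transition on the complete graph is discontinuous \cite{bgj}. Our argument does not choose between these solutions.}
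\end{remark}

\section{Size of the largest component}\label{sec:giant}

Let $L_1\geq L_2$ be the two largest component sizes of $\omega$. Some connectivity of $G$ is needed for a giant component, as a disjoint union of complete graphs shows. Assume that $G$ is connected, and let $\gamma=\min\{1,1-\lambda_2(P)\}$, where $\lambda_2(P)$ is the second largest eigenvalue of $P$.

\begin{theorem}\label{thm:giant}
Let $\lambda>0$ and $0\leq q\leq2$ be fixed. Let $G$ be a finite, simple, connected $d$-regular graph, and let $\omega$ have law (\ref{eq:model}) with $\beta=\lambda/d$.
\begin{enumerate}
\item[(a)] We have $\EE|L_1/n-\theta|+\EE[L_2/n]\leq Cd^{-c}/\gamma$.
\item[(b)] Let $R=\lceil\gamma^{-1/2}\rceil$. Along any sequence of such graphs for which
\begin{equation}\label{eq:cond}
\rho_R^{1/R}\to0\,,
\end{equation}
we have $L_1/n\to\theta$ and $L_2/n\to0$ in probability.
\end{enumerate}
\end{theorem}
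\begin{proof}
Let $K=\lfloor\sqrt d\rfloor$ and let $S$ be the union of the large components. Theorem \ref{thm:borel} gives $\EE\big||S|/n-\theta\big|\leq Cd^{-c}$. Also $L_1+L_2\leq|S|+2K$ and $K/n\leq d^{-1/2}$. We will see that (\ref{eq:cond}) forces $d\to\infty$. In both parts it is therefore enough to bound $L_1$ from below, and we may assume that $\theta>0$. We write $\langle g,g'\rangle=n^{-1}\sum_vg(v)g'(v)$.

(a) Let $Q_s=\sum_T\langle1_T,P^s1_T\rangle$, where the sum is over the large components. For $s=2,3$, the difference $\langle1_S,P^s1_S\rangle-Q_s$ is non-negative with mean $a(K,s)$, and $\langle1_S,P^s1_S\rangle=\langle\Theta,P^{s-2}\Theta\rangle$. So (\ref{eq:twoarm}) and Lemma \ref{lem:theta} give $\EE|Q_s-\theta^2|\leq Cd^{-c}$. Applying the Poincar\'e inequality to each function $P1_T$ and summing over $T$,
\[
\frac{L_1}{n}\cdot\frac{|S|}{n}\geq\sum_T\Big(\frac{|T|}{n}\Big)^2\geq Q_2-\frac{Q_2-Q_3}{\gamma}\,.
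\]
Hence $\EE(\theta^2-\theta L_1/n)_+\leq Cd^{-c}/\gamma$, which proves (a).

(b) Write $\rho_R=e^{-\kappa R}$, so that $\kappa\to\infty$. As $\rho_r$ is the $r$th moment of the square of a uniformly chosen eigenvalue of $P$, the sequence $\rho_r^{1/r}$ is non-decreasing. Thus $\rho_r\leq e^{-\kappa r}$ for $1\leq r\leq R$, and in particular $d\geq e^\kappa\to\infty$.

We first show that most of $S$ lies in components of size at least $M=e^{\kappa R/3}$. For $1<k\leq M$, take $r=\lceil3\kappa^{-1}\log k\rceil\leq R$. Then $k^3\rho_r\leq1$, so once $\kappa$ is large enough, (\ref{eq:medium}) gives
\[
\PP(k\leq|\CC_o|<k^2)\leq C^rk^{-1/16}\leq Ck^{-1/20}\,.
\]
Summing over those $k=K,K^2,K^4,\ldots$ which are at most $M$ gives $\PP(K\leq|\CC_o|<M)\to0$. So, in probability, components of size at least $M$ cover at least $(\theta-o(1))n$ vertices.

Fix $0<\varepsilon<1$. Let $\mathcal{E}$ be the event that these components can be divided into two classes whose unions $A$ and $B$ both have at least $\varepsilon n$ vertices. Outside $\mathcal{E}$, the largest of them contains all but at most $3\varepsilon n$ of their vertices. It thus suffices to show that $\PP(\mathcal{E})\to0$.

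We use Chebyshev polynomials $T_m$, as in the diameter bound of \cite{cfm}. Let $m=R\lceil\log_2(4/\varepsilon)\rceil$ and
\[
Q(x)=T_m\Big(\frac{2x+\gamma}{2-\gamma}\Big)\Big/T_m\Big(\frac{2+\gamma}{2-\gamma}\Big)\,.
\]
The denominator is at least $\frac12(1+\sqrt\gamma)^m\geq\frac122^{m\sqrt\gamma}\geq2/\varepsilon$. So $Q(1)=1$ and $|Q|\leq\varepsilon/2$ on $[-1,1-\gamma]$. The absolute values of the coefficients of $T_m$ sum to at most $3^m$, and hence those of $Q$ sum to at most $9^m$. On $\mathcal{E}$, the spectral theorem and the disjointness of $A$ and $B$ give
\[
9^m\sum_{s=1}^m\langle1_A,P^s1_B\rangle\geq\langle1_A,Q(P)1_B\rangle\geq\frac{|A||B|}{n^2}-\frac\varepsilon2\cdot\frac{\sqrt{|A||B|}}{n}\geq\frac{\varepsilon^2}{2}\,.
\]
Now $\langle1_A,P^s1_B\rangle$ is at most the conditional probability, given $\omega$, that $X_0$ and $X_s$ lie in distinct components of size at least $M$. Taking expectations and using (\ref{eq:twoarm}) with $r=R$,
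\[
\PP(\mathcal{E})\leq\frac{2\cdot9^m}{\varepsilon^2}\sum_{s=1}^ma(M,s)\leq\varepsilon^{-2}C^me^{-\kappa R/24}\,.
\]
This tends to zero, because $m/R$ is fixed and $\kappa\to\infty$.
\end{proof}

Part (a) covers all expanders of growing degree. Part (b) allows much smaller spectral gaps. Let $G$ be the $D$th Cartesian power of a connected regular graph $H$ with at least two vertices. If the walk is back at its start after $2r$ steps, then at least $r$ of those steps used a coordinate that had been used before. Hence
\[
\rho_r\leq\binom{2r}{r}\Big(\frac{2r}{D}\Big)^r\leq\Big(\frac{8r}{D}\Big)^r\,,
\]
and (\ref{eq:cond}) holds whenever $R=o(D)$. The spectral gap of $G$ is that of $H$ divided by $D$, so $R=O(\sqrt D)$ for fixed $H$. The conclusion of part (b) therefore holds, as $D\to\infty$, for the powers of any fixed $H$, and in particular for the hypercube. It also holds for the tori $(\mathbb{Z}/L\mathbb{Z})^D$ with $3\leq L=o(\sqrt D)$, for which $R=O(L\sqrt D)$.

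\end{document}
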